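# A Logarithmic Law for the Safe Crossover Frequency of Fixed-Switching-Frequency Buck Converters

Claude

*Autonomous unpublished manuscript*

## Abstract

Converter loops are designed on the averaged model, with the crossover frequency $f_c$ kept below a fixed fraction of the switching frequency $f_s$. This paper determines what such a rule can guarantee under latched trailing-edge modulation in continuous conduction. Consider a buck converter whose averaged loop is stable, has order at most $N$ and sensitivity peak at most $M$, and has gain at most $f_c/f$ at frequencies $f\ge f_c$. The converter is proved to be locally stable at every duty cycle if

$$f_s/f_c>M\,[(2+8/\pi)\ln N+60],$$

wherever the poles and zeros lie. For $M>1$ and large $N$, this becomes false when 60 is replaced by $-9$. Hence no fixed fraction is safe for all orders.

The sufficient condition extends, with another additive constant, to boost and other stable power stages of relative degree one without imaginary zeros. A ratio of order $M\ln 2N$ gives global stability for buck loops that are stable apart from one integrator, obey the gain bound at all frequencies, and satisfy the circle criterion with margin $1/M$. Sharp rules independent of the order are derived for two special classes of buck loops.

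**KEY WORDS:** DC-DC power conversion, subharmonic oscillation, crossover frequency, averaged model, harmonic balance, global stability

## 1 Introduction

A switching converter is normally compensated in two steps. The averaged loop gain is shaped to have good stability margins, and its crossover frequency is kept below $f_s/5$ or $f_s/10$. The second step is meant to ensure that the switching circuit inherits the stability of the averaged model and has no subharmonic oscillation (period doubling).

Fang [1] pointed out that this rule lacks a theoretical basis. From an exact harmonic balance condition (see also [2]), he derived crossover limits for idealized type II and type III loops. Related limits for current mode control appear in [3]. These results concern particular low-order loop gains, use estimated crossover frequencies, and address only the sampled-data pole at $-1$. Exact tests for all local instabilities of a *given* converter are available [4, 5]. They do not say which Bode plot data are enough to guarantee stability.

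Averaging theory does not settle this question either. The theorems in [6, 7] require a sufficiently high switching frequency, with a threshold that depends on the state equations. The non-asymptotic global conditions of Gelig and Churilov [8, 9] also depend on more than the crossover frequency. For example, the matrix inequality in [9, Theorem 4.1] takes a bound on the ripple slope as data, and it limits the Markov parameter $CAB$. For the loop gain $\omega_c/(s(1+s/p))$, it is infeasible once the parasitic pole $p$ is fast enough.

The difficulty is that the customary roll-off of 20 dB per decade is a borderline case. The harmonic balance series then converges only conditionally, so a bound on the gain gives no direct bound on its sum. In this paper, the loop order is shown to supply the missing bound. The required ratio $f_s/f_c$ grows as $(2+8/\pi)M\ln N$, and the coefficient is exact.

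The proof uses Spijker's argument for the arc length of a rational curve [10] and a comparison of sums with integrals in the manner of van der Corput. An analogous logarithmic dependence on the degree is known for oscillatory integrals with polynomial phase [11].

Section 2 reviews the model, and Section 3 states the main theorem. Its two halves are proved in Sections 4 and 5. Section 6 treats other converters, and Section 7 treats large signals. Section 8 identifies loops for which a fixed fraction is correct. Section 9 collects the contributions and the remaining gaps.

## 2 Brief Review of the Switching Model and Small-Signal Analysis

Time is measured in switching periods, so that $f_s=1$ and $\omega_s=2\pi$. The ramp is scaled to unit amplitude. The state $x$ of the power stage and compensator obeys

$$\dot x=A_1x+b_1\ \ \text{(switch on)},\qquad \dot x=A_2x+b_2\ \ \text{(switch off)},\qquad y=r-Cx. \tag{1}$$

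In period $n$, the switch is on for $n\le t<n+d_n$. Here $d_n$ is the first $d\in[0,1]$ with $y(n+d)\le d$, and $d_n=1$ if there is no such $d$. This model covers both voltage and current mode control [1].

Fix a duty cycle $D\in(0,1)$, and let $q^0(t)\in\{0,1\}$ be the corresponding square wave. The constant inputs are taken to be set so that (1), switched by $q^0$, has a periodic solution $x^0$ with $y^0(D)=D$. Let

$$\rho(t):=-\dot y^0(t),\qquad \kappa:=1+\rho(D^-),\qquad J_D:=\dot x^0(D^-)-\dot x^0(D^+).$$

The orbit is called *regular* if $\kappa>0$ and $y^0(t)>t$ for $0\le t<D$. This holds, for example, if $\inf_{0<t<D}\rho(t)>-1$. A regular orbit is a solution of the closed loop. The clock-to-clock map is smooth near it, with Jacobian [1, Eq. 8]

$$\Phi=e^{A_2(1-D)}(I-J_DC/\kappa)\,e^{A_1D}.$$

The converter is called *stable at $D$* if the orbit is regular and all eigenvalues of $\Phi$ (the sampled-data poles) lie in $|z|<1$. The orbit is then locally exponentially stable.

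Let $\Phi_0:=e^{A_1D}e^{A_2(1-D)}$. As in [4], the rank-one determinant formula gives

$$\kappa\det(zI-\Phi)=\det(zI-\Phi_0)\,\chi(z),\qquad \chi(z):=\kappa+C(zI-\Phi_0)^{-1}\Phi_0J_D. \tag{2}$$

Let $A(t)$ be the active state matrix along the orbit. Let $w$ be the periodic solution of $\dot w=(A(t)-sI)w$ that jumps by $J_D$ at $t=D$. Then $w(D^-)=(e^sI-\Phi_0)^{-1}\Phi_0J_D$. The jumps of $\rho$ and $Cw$ at $t=D$ cancel, so

$$\chi(e^s)=1+(\rho+Cw)(D), \tag{3}$$

and the right side can be evaluated by Fourier series. All two-sided sums and integrals below are symmetric limits.

The buck converter has $A_1=A_2=A$ and $b_1-b_2=B$. Its averaged loop gain is $L(s)=C(sI-A)^{-1}B$. Write $\ell(\xi):=L(j2\pi\xi)$. Then

$$\rho(t)=R(t)-R(t-D),\qquad R(t):=\sum_{k\ne0}\ell(k)e^{j2\pi kt}, \tag{4}$$

and (3) becomes

$$\chi(e^s)=1+L(s)+E(s),\qquad E(s):=\sum_{k\ne0}L(s+j2\pi k)+R(D)-R(0). \tag{5}$$

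Thus $E$ is the exact error of the averaged characteristic function $1+L$. In particular,

$$\chi(-1)=1-2\,\mathrm{Re}\sum_{k\ge1}\left[(1-e^{j2\pi kD})\ell(k)-\ell(k-\tfrac12)\right]. \tag{6}$$

The inequality $\chi(-1)>0$ is the condition against subharmonic oscillation in [1, Theorem 1]. If $\chi(-1)<0<\kappa$ and $\Phi_0$ has no eigenvalue in $(-\infty,-1]$, there is a real pole below $-1$, because $\chi(\infty)=\kappa$.

## 3 Crossover Frequency Boundary of the Buck Converter

Two design conditions are imposed on the averaged loop.

**(H1)** The averaged closed loop is asymptotically stable, and $|1+L(j\omega)|\ge1/M$ for all $\omega$.

**(H2)** $|L(j\omega)|\le\omega_c/\omega$ for all $\omega\ge\omega_c=2\pi f_c$.

Since $L(\infty)=0$, one has $M\ge1$. If the gain falls by at least 20 dB per decade beyond its unity-gain frequency, that frequency serves as $\omega_c$. The *order* of the loop is the degree of the rational function $L$. Let

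$$\nu:=f_c/f_s,\qquad \gamma:=2+8/\pi\approx4.546.$$

**Theorem 1** *Consider buck converters that satisfy (H1) and (H2) and have loop order at most $N$.*

*(a) Every such converter with $f_s/f_c>M(\gamma\ln N+60)$ is stable at all $D\in(0,1)$.*

*(b) Every such converter with $f_s/f_c>\max(60M,\ \gamma\ln N+60)$ has a regular orbit and $\chi(-1)>0$ at all $D\in(0,1)$.*

*(c) Let $M>1$, and let $N$ be sufficiently large, depending on $M$. One such converter has $f_s/f_c>\gamma\ln N-9$ and a regular orbit with a real pole below $-1$. Another has $f_s/f_c>M(\gamma\ln N-9)$ and a regular orbit with a pole in $|z|>1$. Both satisfy $|L(j\omega)|=\omega_c/\omega$ and $\mathrm{Re}\,(1+L(j\omega))\ge1/M$ for all $\omega>0$.*

*Remarks:*

(a) Resonances, multiple integrators, unstable open-loop poles and right half-plane zeros are all allowed. Poles may lie arbitrarily far above the switching frequency.

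(b) For fixed $M>1$, the ratio needed for stability is $M\gamma\ln N+O(1)$. The ratio needed for the subharmonic condition alone is $\gamma\ln N+O(1)$.

## 4 Estimates of the Harmonic Balance Series

In this section, $L$ has order at most $N$ and satisfies (H1) and (H2), and $M\nu\le1/60$. Condition (H2) reads $|\ell(\xi)|\le\nu/|\xi|$ for $|\xi|\ge\nu$. Let $X:=N+\frac12$.

### 4.1 Three Properties of the Loop Gain

**Lemma 1** *(i) In the region $\mathrm{Re}\,s\ge0$, $|s|\ge\pi$, the function $L$ is analytic and $|sL(s)|\le1.7\,\omega_c$.*

*(ii) For $t\le0$ and $\frac12\le Y<Z$,*

$$\Big|\int_{Y<|\xi|<Z}\ell(\xi)e^{j2\pi\xi t}\,d\xi\Big|\le10.7\,\nu.$$

*(iii) For $Y\ge\frac12$, the function $\ell(\xi)\mathbf 1_{|\xi|>Y}$ has total variation at most $2\pi\nu X/Y$.*

*Proof.* (i) The function $Q=L/(1+L)$ is stable and strictly proper. For $|\omega|\le\omega_c$, one has $|Q(j\omega)|\le1+M$. For larger $|\omega|$, one has $|Q|\le M|L|$. Hence $|\omega Q(j\omega)|\le2M\omega_c$ for all $\omega$. Also, $|\omega Q(j\omega)|\le\frac43\omega_c$ for $|\omega|\ge4\omega_c$.

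It follows that $s^2Q(s)/(s+6M\omega_c)$ is bounded by $\frac43\omega_c$ on the imaginary axis, and hence in the right half-plane. For $|s|\ge\pi$,

$$|sQ(s)|\le\tfrac43\omega_c(1+12M\nu)\le1.6\,\omega_c,\qquad |Q(s)|\le3.2\,\nu<0.054.$$

The claim follows from $L=Q/(1-Q)$.

(ii) Apply Cauchy's theorem to $L(s)e^{st}$ on a right half-annulus. By (i), each semicircle contributes at most $1.7\pi\nu$.

(iii) The argument is that of [10]. For real $\varphi$, the function $\mathrm{Re}(e^{j\varphi}\ell(\xi))$ is a real rational function of degree at most $2N$. Unless it is constant, it takes each value at most $2N$ times. On $|\xi|>Y$ its values lie in $[-\nu/Y,\nu/Y]$, so its variation there is at most $4N\nu/Y$. Averaging over $\varphi$ gives

$$\frac2\pi\int_{|\xi|>Y}|\ell'(\xi)|\,d\xi\le\frac{4N\nu}{Y}.$$

The two jumps at $\pm Y$ add at most $2\nu/Y$, and $2\pi N+2\le2\pi X$. □

### 4.2 Harmonics above the Loop Order

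Let $\Lambda(t):=\ln\min(N,1/t)$ for $0<t<1$, and $\Lambda(t):=0$ otherwise. Define

$$\Psi(t):=\int_{|\xi|>X}\ell(\xi)e^{j2\pi\xi t}\,d\xi.$$

**Lemma 2** *For all real $t$, $|\Psi(t)|\le\nu(2\Lambda(t)+18.2)$. For $0\le t<1$,*

$$\Big|\sum_{|k|>N}\ell(k)e^{j2\pi kt}\Big|\le\nu(2\Lambda(t)+22.5). \tag{7}$$

*Proof.* For $t\le0$, use Lemma 1(ii). For $t\ge1$, integration by parts and Lemma 1(iii) give $|\Psi(t)|\le\nu/t$. For $0<t<1$, let $Y=\max(X,1/(2\pi t))$ and $Z=X/t$, and split the integral into three ranges.

- If $X<|\xi|<Y$ is nonempty, then $2\pi tY=1$. Replacing the exponential by 1 changes the integral by at most $2\nu$. The resulting integral is at most $10.7\nu$.
- The range $Y<|\xi|<Z$ contributes at most $2\nu\ln(Z/Y)$. Since $Z/Y\le3\pi\min(N,1/t)$, this is at most $\nu(2\Lambda(t)+4.5)$.
- On $|\xi|>Z$, integration by parts gives at most $\nu X/(tZ)=\nu$.

This proves the first claim.

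The sum in (7) is periodic, so $t$ may be replaced by $t-1$ when $t>\frac12$. For $0<|t|\le\frac12$, let

$$\beta(\xi):=\frac{e^{j2\pi t(\lfloor\xi\rfloor+1/2)}}{2j\sin\pi t}-\frac{e^{j2\pi t\xi}}{2j\pi t}.$$

For $t=0$, let $\beta(\xi):=\lfloor\xi\rfloor+\frac12-\xi$. This function jumps by $e^{j2\pi kt}$ at each integer $k$ and has derivative $-e^{j2\pi t\xi}$ elsewhere. It satisfies

$$|\beta|\le\tfrac12(1-\tfrac2\pi)+\tfrac12<0.682.$$

The sum in (7) minus $\Psi(t)$ equals $\int_{|\xi|>X}\ell\,d\beta$. By parts, its modulus is at most $0.682\cdot2\pi\nu<4.3\nu$. □

### 4.3 Harmonics up to the Loop Order

Let $h_N(D):=4\sum_{k=1}^N|\sin\pi kD|/k$. Note that $h_N(D)=h_N(1-D)$.

**Lemma 3** *For $0<D<1$, $h_N(D)\le\frac8\pi(\ln N-\Lambda(D))+14$.*

*Proof.* Since $\sin\theta/\theta$ decreases on $[0,\pi]$, the terms with $k\le1/D$ contribute at most $4\int_0^\pi(\sin\theta/\theta)\,d\theta<7.5$. Other terms occur only if $ND>1$. For them, use

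$$4|\sin\pi kD|=\frac8\pi-\frac{16}\pi\sum_{m\ge1}\frac{\cos2\pi mkD}{4m^2-1},\qquad \sum_{m\ge1}\frac1{4m^2-1}=\frac12.$$

Every sum of $\cos(k\theta)/k$ over consecutive positive integers is at least $-2$. It suffices to check this for $0<\theta\le\pi$. The terms with $k\theta\le\pi/2$ are nonnegative. By Abel summation, the rest has modulus at most $(2\theta/\pi)/\sin(\theta/2)\le2$.

Also, $\sum_{1/D<k\le N}1/k\le\ln(ND)+\frac12$. These terms therefore contribute at most $\frac8\pi(\ln(ND)+\frac52)$, where $\ln(ND)=\ln N-\Lambda(D)$. □

The logarithms in Lemmas 2 and 3 compensate each other. A small duty cycle enlarges the bound on the high harmonics and reduces the bound on the low ones.

**Lemma 4** *For $0<D<1$,*

$$|E(j2\pi\xi)|\le\nu(\gamma\ln N+46)\qquad(|\xi|\le\tfrac12), \tag{8}$$

$$|R(t)-R(t-D)|\le\nu(\gamma\ln N+59)\qquad(0<t<D), \tag{9}$$

$$|R(t)|\le\nu(4\ln N+25)\qquad(\text{all }t). \tag{10}$$

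*Proof.* Write $E(j2\pi\xi)$ as

$$\sum_{0<|k|\le N}\ell(k+\xi)+\sum_{|k|>N}[\ell(k+\xi)-\ell(k)]+\sum_{0<|k|\le N}(e^{j2\pi kD}-1)\ell(k)+\sum_{|k|>N}\ell(k)e^{j2\pi kD}.$$

The first sum is bounded by

$$\nu\sum_{k=1}^N\Big(\frac1{k-1/2}+\frac1{k+1/2}\Big)\le\nu\big(2\ln N+\tfrac83\big).$$

The second is bounded by $2\pi\nu$, by Lemma 1(iii). The last two together are bounded by

$$\nu\big(h_N(D)+2\Lambda(D)+22.5\big)\le\nu\big(\tfrac8\pi\ln N+36.5\big).$$

This proves (8).

In (9), the harmonics $|k|\le N$ contribute at most $\nu h_N(1-D)$. Apply (7) at $t$ and at $1+t-D$. Since $\Lambda(t)\le\ln N$ and $\Lambda(1+t-D)\le\Lambda(1-D)$, Lemma 3 gives (9). The bound (10) follows from (7) and $\sum_{k\le N}1/k\le\ln N+1$. □

### 4.4 Comparison of the Two Nyquist Plots

**Lemma 5** *Let $\lambda$ run over the eigenvalues of the averaged open loop with $\mathrm{Re}\,\lambda\ge0$. Suppose that the numbers $e^\lambda$ are exactly the eigenvalues of $\Phi_0$ in $|z|\ge1$, with multiplicity. If the orbit is regular and*

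$$\sup_{|\omega|\le\pi}|F(j\omega)-1|<1,\qquad F(s):=\frac{\chi(e^s)}{1+L(s)},$$

*then the converter is stable at $D$.*

*Proof.* By (H1), each $\lambda$ is a pole of $L$ whose order equals its multiplicity. By Lemma 1(i), $|\lambda|<\pi$, so distinct $\lambda$ give distinct $e^\lambda$.

The meromorphic function $F$ is analytic, with positive real part, near the segment $[-j\pi,j\pi]$. On this segment, $\chi(e^s)$ therefore has no zeros and has the same poles as $L$, with the same orders. By (2), $\Phi$ has no eigenvalue on the unit circle.

Let $s=\epsilon+j\omega$ with $\epsilon>0$ small. Consider the change of $\arg\chi(e^s)$ over $|\omega|\le\pi$ and the change of $\arg(1+L(s))$ over all $\omega$. Both are multiples of $2\pi$. They differ by two terms: the change of $\arg F$ over $|\omega|\le\pi$, and the change of $\arg(1+L)$ over $|\omega|>\pi$, where $|L|<1$. Each term has modulus less than $\pi$. Hence the two changes are equal.

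Both open loops have the same number of eigenvalues beyond their respective contours. By the argument principle, so do both closed loops. This number is zero by (H1), for every small $\epsilon$. □

*Proof of Theorem 1(a) and (b).* In both cases $M\nu<1/60$, and (4) and (9) show that the orbit is regular. In case (a), (5) and (8) give

$$|F(j\omega)-1|\le M\nu(\gamma\ln N+46)<1.$$

Lemma 5 applies because $\Phi_0=e^A$. In case (b), $\chi(-1)\ge1-2\nu-\nu(\gamma\ln N+46)>0$. □

## 5 Instability Caused by a Large Loop Order

This section proves Theorem 1(c). The loops used are $L(s)=(\omega_c/s)P(s)$, realized minimally, where $P$ is a product of all-pass sections

$$\frac{(s-\sigma)^2+\Omega^2}{(s+\sigma)^2+\Omega^2},\qquad\sigma>0. \tag{11}$$

Their magnitude plot is exactly the line $\omega_c/\omega$. A buck power stage with equivalent series resistance is stable, minimum phase and of relative degree one. Any of these loop gains can therefore be obtained from it with a proper compensator.

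Choose finitely many distinct frequencies $\omega_i>0$, and place a section with $\Omega=\omega_i-\sigma\eta_i$ at each. As $\sigma\to0$,

$$P(j\omega_i)\to\frac{j\eta_i-1}{j\eta_i+1}.$$

This limit can be any unimodular number except 1, and the value 1 is obtained by omitting the section. In the closed right half-plane, outside fixed small discs about the points $\pm j\omega_i$,

$$L(s)-\omega_c/s=O(\sigma)/(1+|s|^2).$$

Two consequences follow.

First, in the limit $\sigma\to0$, the terms of (4)–(6) at the chosen frequencies have any desired phases. All other terms have $\ell(\xi)=\nu/(j\xi)$. The convergence of $R(t)$ is uniform in $t$.

Second, suppose that $\omega_c/\omega_i<1-1/M$ for all $i$. Then $\mathrm{Re}(1+L)\ge1/M$ in the closed right half-plane for small $\sigma$, so (H1) holds. Indeed, $|L|\le\omega_c/|s|$ inside the discs, and $\mathrm{Re}(1+L)\ge1-O(\sigma)$ outside them.

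Let $n=\lfloor(N-3)/6\rfloor$. For large $N$, one has $\gamma\ln n>\gamma\ln N-9$. Tune the harmonics $k=1,\dots,n$ so that each $(e^{j2\pi kD}-1)\ell(k)$ is real and nonpositive. In the limit,

$$R(D)-R(0)=-\nu u_n(D),\qquad u_n(D):=h_n(D)-2\sum_{k>n}\frac{\sin2\pi kD}{k}. \tag{12}$$

The function $u_n$ is continuous on $(0,1)$ and has mean $\frac8\pi H_n$, where $H_n=\sum_{k\le n}1/k$. Fix $D$ with $u_n(D)=\frac8\pi H_n$.

The tails of $\sum\sin(k\theta)/k$ are uniformly bounded. By (4) and Lemma 3,

$$|\rho|\le\nu\big(\tfrac8\pi\ln n+O(1)\big).$$

The orbit is thus regular when $\nu\le1/(\gamma\ln n)$, $n$ is large and $\sigma$ is small.

**Case I: subharmonic oscillation.** Take $1/\nu=\gamma\ln n$. Also tune $\ell(k-\frac12)$ to be negative for $k=1,\dots,n$. The order is at most $4n+1$, and (H1) holds for large $n$. In the limit, (6) gives

$$\chi(-1)=1-\nu\Big(u_n(D)+\sum_{k=1}^n\frac2{k-1/2}\Big)<1-\nu\gamma H_n<0. \tag{13}$$

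For small $\sigma$, there is therefore a real pole below $-1$.

**Case II: instability at the sensitivity peak.** Take $1/\nu=M\gamma\ln n$. Let $a=1-1/M-\nu$ and $\omega_*=\omega_c/a$. Then $\xi_*:=\omega_*/2\pi$ tends to 0 as $n\to\infty$. In addition to the harmonics, tune the $2n$ values $\ell(k\pm\xi_*)$, $1\le k\le n$, to be negative. In the limit $\sigma\to0$,

$$E(j\omega_*)=-\nu\Big(\frac8\pi H_n+\sum_{k\le n}\frac{2k}{k^2-\xi_*^2}-j\sum_{k>n}\frac{2\xi_*}{k^2-\xi_*^2}\Big)=-\nu\big(\gamma H_n+o(1)\big),$$

where $o(1)$ refers to $n\to\infty$. Since $\nu\gamma\ln n=1/M$ and $\gamma(H_n-\ln n)\to2.62\ldots$, one has $|1+E(j\omega_*)|<a$ for large $n$. Fix $\sigma$ so small that this inequality holds, and call the resulting value $E_*$.

Now add one more section, with $\Omega=\omega_*$ and width $\sigma'\le\sigma$. The order is at most $6n+3$. Since $a<1-1/M$, (H1) still holds, provided $\sigma$ was chosen small enough. Put $s=j\omega_*+\sigma'\zeta$. As $\sigma'\to0$,

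$$\chi(e^s)\to1+E_*+a\,e^{j\vartheta}\,\frac{\zeta-1}{\zeta+1}$$

locally uniformly in $\mathrm{Re}\,\zeta>0$, where $\vartheta$ is a real constant. The limit has a zero in this half-plane because $|1+E_*|<a$. By Hurwitz's theorem, $\chi$ has a zero in $|z|>1$ for small $\sigma'$. This completes the proof of Theorem 1. □

**Example 1.** (*Both customary fractions fail at low order.*) Take $\nu=1/5$ and a single section that makes $\ell(\frac12)$ negative. The order is three. In the limit, $\rho>0$ on $(0,D)$ and $\chi(-1)=1-\nu(4+\pi(2D-1))$. This is negative for $D>0.66$.

Next take $\nu=1/10$, $n=2$ and $D=1/3$ in the construction of Case I. The order is nine. Here $u_2(D)=5.015$, and the equality in (13) gives $\chi(-1)=-0.035$. On $(0,D)$,

$$\rho\ge\nu\big(2\pi(1-D)-2h_2(D)\big)>-0.63,$$

so the orbit is regular. In both cases the phase margin tends to 90 degrees as $\sigma\to0$. □

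**Example 2.** (*A minimum-phase loop close to an ideal integrator can fail.*) Fix any $\nu>0$ and $0<\epsilon<\frac12$. Let $L=(\omega_c/s)(1-\epsilon+\epsilon P)$, with $P$ and $D$ from Case I. This loop is minimum phase, and its relative distance from $\omega_c/s$ is at most $2\epsilon$ at every frequency. Since (6) is affine in $L$, the limit satisfies

$$\chi(-1)\le1+\pi\nu-\epsilon\nu\gamma H_n.$$

For large $n$ this is negative, and the converter is not stable at $D$. □

## 6 Boost and Other Converters

When $A_1\ne A_2$, (4) and (5) are no longer exact. Their errors will be shown to affect only the additive constant.

In this section, $x$, $A_i$, $b_i$, $w$ and $J_D$ refer to the power stage alone. One signal $C_px$ is fed back through a proper compensator $G_c(s)$. Let $\bar A=DA_1+(1-D)A_2$, and let $\bar x$ be the averaged equilibrium. Define

$$J=(A_1-A_2)\bar x+b_1-b_2,\qquad G(s)=C_p(sI-\bar A)^{-1}J,\qquad L=G_cG.$$

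**Theorem 2** *Fix a power stage, $D$ and $f_c$. Suppose that $\bar A$ is Hurwitz, $C_pJ\ne0$, and $G$ has no zero on the imaginary axis. There is a constant $c_0$, depending only on these data, with the following property. If $L$ has order at most $N$, satisfies (H1) and (H2), and*

$$f_s/f_c>M(\gamma\ln N+c_0),$$

*then the converter is stable at $D$.*

The assumptions hold for ideal boost and buck-boost stages with resistive loads, when either the capacitor voltage or the inductor current is sensed.

*Proof.* Take $c_0\ge60$ large, so that $\nu$ is small. In the time unit of Section 2, $A_i$, $b_i$ and $J$ are fixed multiples of $\nu$. All implied constants below depend only on the fixed data.

The resolvent $(j\omega I-\bar A)^{-1}$ is $O(1/(\nu+|\omega|))$. The gain $|G(j\omega)|$ is bounded below by a positive multiple of $\nu/(\nu+|\omega|)$. By (H2), $G_c(j\omega)=O(1)$ for $|\omega|\ge\pi$. Define $R$ and $E$ from $L$ as before. Both are $O(1)$ by Lemma 4.

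*Steady state.* The period map of the stage is

$$x\mapsto x+\bar A(x-\bar x)+O(\nu^2)(1+|x|).$$

Its linear part is stable, so the eigenvalue assumption of Lemma 5 holds. Also, $x^0=\bar x+O(\nu)$.

The derivative $\dot x^0$ jumps by a vector $J_0$ at $t=0$ and by $-J_D$ at $t=D$. Both $J_0$ and $J_D$ equal $J+O(\nu^2)$. Hence $\alpha_0:=C_pJ_0/C_pJ$ and $\alpha_D:=C_pJ_D/C_pJ$ equal $1+O(\nu)$.

Between jumps, $\ddot x^0=A(t)\dot x^0$, and this function has variation $O(\nu^2)$ per period. For $k\ne0$, the Fourier coefficient of $C_p\dot x^0$ is therefore

$$G(j2\pi k)(\alpha_0-\alpha_De^{-j2\pi kD})+O(\nu^2/k^2).$$

Multiplying by $G_c(j2\pi k)$ and summing gives

$$\rho(t)=\alpha_0R(t)-\alpha_DR(t-D)+O(\nu^2)=R(t)-R(t-D)+O(\nu), \tag{14}$$

with mean values understood at jumps. By (9), the orbit is regular if $c_0$ is large.

*Perturbation.* Let $s=j\omega$ with $|\omega|\le\pi$. Let $w_k$ be the coefficient of $e^{j2\pi k(t-D)}$ in $w$. Then

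$$(s+j2\pi k)w_k=J_D+(Aw)_k. \tag{15}$$

For small $\nu$, the equations with $k\ne0$ give $\|w-w_0\|_{L^2}=O(\nu)(1+|w_0|)$. The equation with $k=0$ then gives

$$(sI-\bar A)w_0=J+O(\nu^2)(1+|w_0|).$$

Consequently $w_0=O(1)$ and $C_pw_0=G(s)(1+O(\nu))$.

It follows that $(A(t)-sI)w$ is $O(\nu)$ in $L^2$. Thus $w$ and $A(t)w$ have variation $O(\nu)$ per period, and $(Aw)_k=O(\nu/|k|)$. For $k\ne0$, (15) becomes

$$C_pw_k=\alpha_DG(s+j2\pi k)+O(\nu/k^2).$$

Multiply each coefficient by $G_c(s+j2\pi k)$, and substitute into (3) together with (14). The result is

$$\chi(e^s)=1+L(s)(1+O(\nu))+E(s)+O(\nu).$$

Since $|L/(1+L)|\le2M$, (8) gives $|F(j\omega)-1|\le M\nu(\gamma\ln N+O(1))$. Lemma 5 applies when $c_0$ is large. □

## 7 Large-Signal Stability of the Buck Converter

A locally stable orbit may coexist with other attractors. Under stronger conditions on the averaged loop, a ratio of the same logarithmic order excludes them. As in Gelig's averaging method [8, 9], the pulses are compared with their cycle averages. The new step is Lemma 6, whose constant does not depend on the pole locations.

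**Theorem 3** *There is an absolute constant $c_1$ with the following property. Consider a buck converter of loop order at most $N$ that satisfies (H1). Suppose that $sL(s)$ has no pole in $\mathrm{Re}\,s\ge0$, and that for all $\omega>0$,*

$$|L(j\omega)|\le\omega_c/\omega,\qquad \mathrm{Re}\,(1+L(j\omega))\ge1/M.$$

*If $f_s/f_c>c_1M\ln2N$, then for each $D\in(0,1)$ the converter is stable at $D$ and every solution converges to the periodic orbit.*

Subharmonics of every period and chaos are thus excluded, with duty cycle saturation taken into account. The loops in Theorem 1(c) satisfy the assumptions on $L$, so the order $M\ln N$ cannot be reduced.

Take $c_1$ large enough for Theorem 1(a) to apply. Let $K=\lim_{s\to0}sL(s)$. One has $K\ge0$, since otherwise $1+L$ would have a positive real zero. Let $g$ be the impulse response of $L$, with $g(t)=0$ for $t<0$ and $g(0)=CB/2$. Fourier inversion gives

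$$g=g_0+\sum_{0<|m|\le N}g_m+\Psi,\qquad g_m(t):=\int_{m-1/2}^{m+1/2}\ell(\xi)e^{j2\pi\xi t}\,d\xi.$$

For $m=0$, the integral is a principal value and $K/2$ is added. All implied constants in this section are absolute.

**Lemma 6** *For arbitrary numbers $a_n,a'_k\in[0,1]$, let $t_{nk}=n+a_n-k-a'_k$. The matrix $[g(t_{nk})-g_0(n-k)]$ has norm $O(\nu\ln2N)$ on square-summable sequences.*

*Proof.* The map $(v_k)\mapsto\sum v_ke^{-j2\pi\xi(k+a_k)}$ into $L^2[m-\frac12,m+\frac12]$ has norm at most $e^\pi$. To see this, expand $e^{-j2\pi(\xi-m)a_k}$ in a power series and apply Parseval's identity to each term. Hence

$$\Big\|\Big[\int_{m-1/2}^{m+1/2}\psi(\xi)e^{j2\pi\xi t_{nk}}\,d\xi\Big]\Big\|\le e^{2\pi}\sup|\psi|. \tag{16}$$

The matrices $[g_m(t_{nk})]$ with $m\ne0$ thus have norms $O(\nu/|m|)$. Their sum has norm $O(\nu\ln2N)$.

For the central band,

$$g_0(t_{nk})-g_0(n-k)=\int_0^1(a_n-a'_k)\,g_0'(n+\theta a_n-k-\theta a'_k)\,d\theta.$$

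Applying (16) with $\psi=j2\pi\xi\,\ell(\xi)$ shows that this matrix has norm $O(\nu)$.

By Lemma 2, the three central diagonals of $[\Psi(t_{nk})]$ have norm $O(\nu\ln2N)$. For $|n-k|\ge2$, integration by parts gives

$$\Psi(t_{nk})=-\frac1{j2\pi}\int\frac{e^{j2\pi\xi t_{nk}}}{t_{nk}}\,d\big(\ell\,\mathbf 1_{|\xi|>X}\big).$$

The measure has total variation at most $2\pi\nu$. For each $\xi$, the exponential only multiplies rows and columns by unimodular numbers. Finally, $|1/t_{nk}-1/(n-k)|\le2/(n-k)^2$. By Hilbert's inequality, the matrix $[1/t_{nk}]_{|n-k|\ge2}$ has norm $O(1)$. □

*Proof of Theorem 3.* Let $\delta_n=d_n-D$. The quantity $e_n:=d_n-y(n+d_n)$ vanishes if $0<d_n<1$. It is nonnegative if $d_n=0$ and nonpositive if $d_n=1$. In all cases, $\delta_ne_n\le0$.

Let $\eta(t)=Ce^{At}(x(0)-x^0(0))$. Subtracting the periodic solution gives

$$e_n=\delta_n+\int_D^{d_n}\rho\,dt+\eta(n+d_n)+\sum_{k=0}^n\delta_k\int_0^1g(n+d_n-k-D-\theta\delta_k)\,d\theta. \tag{17}$$

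By (10), the integral of $\rho$ is $O(\nu\ln2N)|\delta_n|$. By Lemma 6, the matrix in the last term differs by $O(\nu\ln2N)$ in norm from the matrix

$$\Big[\int_0^1\!\!\int_0^1g(n+a-k-a')\,da\,da'\Big].$$

Let $\delta(t)=\delta_n$ on $[n,n+1)$. Multiplying (17) by $\delta_n$ and summing over $n<m$ gives

$$0\ge\int_0^m\delta\,(\delta+g*\delta)\,dt-O(\nu\ln2N)\sum_{n<m}\delta_n^2+\sum_{n<m}\delta_n\eta(n+d_n).$$

Write $U_m=\sum_{n<m}\delta_n$. Parseval's identity, applied to the stable function $L-K/s$, bounds the integral below by $\frac1M\sum_{n<m}\delta_n^2+\frac K2U_m^2$.

The function $\eta$ converges exponentially to a constant $\eta_\infty$, which is zero if $K=0$. For large $c_1$, it follows that

$$\frac1{2M}\sum_{n<m}\delta_n^2+\frac K2U_m^2+\eta_\infty U_m\le c\Big(\sum_{n<m}\delta_n^2\Big)^{1/2},$$

where $c$ does not depend on $m$. Hence $\sum\delta_n^2<\infty$, and $\delta_n\to0$.

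The components of $x-x^0$ in the stable subspace of $A$ therefore tend to zero. For large $n$, one has $e_n=0$, so $C(x-x^0)(n+d_n)\to0$. If $A$ has a zero eigenvalue, that mode is simple and observable. Its component changes by a fixed multiple of $\delta_n$ in period $n$, so it tends to zero as well. □

## 8 Loop Gains for Which a Fixed Fraction Is Enough

The loops of Section 5 contain narrow resonances. For two common classes of buck loop gains, the dependence on the order disappears. Minimal realizations are assumed.

### 8.1 Integrator Followed by an RC Impedance

Consider

$$L(s)=\frac1s\Big(K_0+\sum_{i\ge1}\frac{K_i}{s+p_i}\Big),\qquad K_0\ge0,\quad K_i>0, \tag{18}$$

with finitely many distinct $p_i\ge0$. Multiples of $1/s^2$ are excluded. The asymptotic slope of such a loop alternates between $-20$ and $-40$ dB per decade. The idealized PI, type II and type III loops of [1, 3] have this form. Here $\omega_c$ is the true crossover frequency and $\phi$ is the phase margin, so that $L(j\omega_c)=-e^{j\phi}$.

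**Theorem 4** *A buck converter with loop gain (18) is stable at all $D\in(0,1)$ if*

$$\pi\nu\sin\phi+\pi^2\nu^2\cos\phi\le1. \tag{19}$$

*In particular, $f_c\le f_s/4$ is sufficient. If (19) fails, the loop $K_0/s+K_1/s^2$ with the same $\nu$ and $\phi$ has a pole below $-1$ for $D$ near 1. If $f_c>f_s/\pi$, every loop (18) has such a pole for $D$ near 1.*

*Proof.* One has $\rho=K_0(q^0-D)+\sum K_iv_i$, where $v_i$ is the zero-mean periodic solution of $\dot v_i=-p_iv_i+q^0-D$. Each $v_i$ increases on $(0,D)$, and decreases by at most $1-D$ on $(D,1)$. Hence $\kappa>1$, and $\kappa\to1$ as $D\to1$.

Also, $\int_0^Dv_i\,dt=p_i\int_0^1v_i^2\,dt\ge0$. Thus $t-y^0(t)$ is convex on $[0,D]$, negative at 0, and zero at $D$. The orbit is regular.

Let $r_i=e^{-p_i}$, with limits understood when $p_i=0$. From (2),

$$\chi(z)=\kappa+\frac{K_0}{z-1}+\sum_i\frac{K_i(1-r_i)/p_i}{z+r_i/z-1-r_i}.$$

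For $|z|\ge1$ and $\mathrm{Im}\,z>0$, this has negative imaginary part. It is positive for $z>1$. At $z=1$, it has a pole of the same order as that of $L$ at 0. On $(-\infty,-1]$, its minimum is

$$\chi(-1)=\kappa-S,\qquad S:=\frac{K_0}2+\sum_iK_i\frac{\tanh(p_i/2)}{2p_i}.$$

The converter is therefore stable at all $D$ if $S\le1$. If $S>1$, it has a pole below $-1$ for $D$ near 1.

At the crossover frequency,

$$\omega_c\sin\phi=K_0+\sum_i\frac{K_ip_i}{p_i^2+\omega_c^2},\qquad \cos\phi=\sum_i\frac{K_i}{p_i^2+\omega_c^2}.$$

Moreover,

$$\frac{\tanh(p/2)}{2p}\le\min\Big(\frac1{2p},\frac14\Big)\le\frac{p/2+\omega_c^2/4}{p^2+\omega_c^2}.$$

Hence $S$ is at most the left side of (19), with equality for $K_0/s+K_1/s^2$. That side is at most $\sqrt{\pi^2\nu^2+\pi^4\nu^4}$, which is below 1 for $\nu\le\frac14$.

Finally, $\sinh\theta\ge\theta$ gives $\tanh(p/2)/p\ge(p^2+4)^{-1/2}$. If $\omega_c>2$, then $2S\ge\omega_c|L(j\omega_c)|=\omega_c>2$. □

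**Example 3.** (*Estimated and true crossover frequencies.*) The type III loop of [1, Section 8.1] is $K/(s(1+s/\pi))$. The condition $S\le1$ gives $K\le0.347\omega_s$, the limit found there for the estimated crossover frequency. The corresponding true crossover frequency is $0.298f_s$. For the whole class (18), the largest safe fraction is $\frac1\pi\sqrt{(\sqrt5-1)/2}\approx0.2502$. □

### 8.2 Integrator Followed by a Filter with a Monotone Step Response

Let $L(s)=KW(s)/s$, where $K>0$ is the asymptotic crossover frequency. Suppose that $W$ is stable, proper and rational, and that its impulse response is a probability measure $\mu$. Any cascade of real lags qualifies. Let $\tau=-W'(0)$ be the mean delay, in switching periods.

**Theorem 5** *Such a buck converter is stable at all $D\in(0,1)$ if*

$$K\tau<1\qquad\text{and}\qquad K\big(\tfrac12+\min(\tau,1)\big)<1.$$

*In particular, $K\tau<1$ and $K<\omega_s/(3\pi)$ are sufficient. The constant $3\pi\approx9.42$ cannot be decreased.*

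*Proof.* One has $\rho(t)=K\int(q^0(t-u)-D)\,d\mu(u)$. On $(0,D)$, this is at least the nondecreasing function $K(\mu[0,t)-D)$. The mean of $\rho$ over any interval $[t,D]$ is therefore at least

$$K\big(\max(1-\tau/D,0)-D\big)\ge-K\tau>-1.$$

Hence the orbit is regular. With $\{u\}=u-\lfloor u\rfloor$,

$$\kappa=1+K\int(\mathbf 1_{\{u\}<D}-D)\,d\mu\ge1-K\int\{u\}\,d\mu,$$

$$(z-1)\chi(z)=\kappa(z-1)+K\int z^{-\lfloor u\rfloor}\,d\mu. \tag{20}$$

At $z=1$, (20) equals $K$. At $z=e^{j\theta}$ with $0<\theta<\pi$, the inequality $\sin m\theta\le m\sin\theta$ bounds its imaginary part below by $(1-K\tau)\sin\theta>0$. Also,

$$\chi(-1)\ge1-K\min(\tau,1)-K/2>0.$$

Thus no pole lies on the unit circle, for this gain or any smaller positive gain. For small gains, the pole near 1 is $1-K+O(K^2)$ and the others are stable. Stability follows by continuity.

For sharpness, take $W=(1+\tau s/m)^{-m}$ and $D<\tau<1$. As $m\to\infty$, $\chi(-1)\to1-K(D+\frac12)$. For $\frac23<K<1$, this is negative when $D$ and $\tau$ are close to 1. □

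## 9 Conclusion and Contributions

For buck converters under (H1) and (H2), a limit on the crossover frequency does guarantee that the switching circuit inherits the local stability of its averaged model. The limit cannot be a fixed fraction of the switching frequency. Four contributions have been made.

First, Theorem 1 determines the required ratio $f_s/f_c$ as $(2+8/\pi)M\ln N+O(1)$, for each fixed $M>1$. The guarantee covers every local instability and every duty cycle, and it needs no information on pole or zero locations.

Second, Theorem 2 carries the same leading term to stable power stages of relative degree one without imaginary zeros. These include ideal boost and buck-boost converters.

Third, Theorem 3 shows that a ratio of order $M\ln2N$ gives global stability of the buck converter. It assumes a loop that is stable apart from one integrator, the circle criterion, and the gain bound at all frequencies.

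Fourth, Theorems 4 and 5 give the customary rules an exact meaning. For the loops (18), the critical crossover frequency lies between $f_s/4$ and $f_s/\pi$, so the one-fifth rule is valid. For an integrator with arbitrary real lags and $K\tau<1$, the one-tenth rule is valid for the asymptotic crossover frequency and is nearly sharp.

Some gaps remain. The additive constant 60 is not optimized and dominates at small $N$, so Section 8 gives the better design numbers where it applies. The best constant in Theorem 3 is not determined. Discontinuous conduction and sensed signals that jump at the switching instants are not treated.
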